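# How Much Robustness of Linear Classifiers Can Partitioning Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a training set at a test point is the number of label flips needed before some linear classifier fits the data and gives the test point a chosen label. Gupta et al. (2025) bound this NP-hard quantity from below by cutting the data into small blocks and adding up their robustness values. We determine how good this bound is when the blocks are chosen optimally. With $d$ features and blocks of at most $s$ points, the fraction of the robustness that can always be certified is
$$1-(d/s)^{(1+o(1))/d},$$
uniformly as $d$ and $s/d$ grow. Thus blocks of polynomial size certify a fraction $(1+o(1))\ln(s/d)/d$, and certifying one half takes blocks of size $2^{(1+o(1))d}$. The guarantee does not depend on the size of the dataset. The matching limitation persists when blocks may overlap fractionally. The same formula holds for Tukey depth.

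## 1 Introduction

*Targeted data poisoning* corrupts a training set in order to change the prediction at one test point. Gupta et al. (2025) study an attacker who flips labels and knows only that the victim uses a linear classifier. They call the least number of flips needed the *robustness* $r$, and show that computing it is NP-hard.

*Partitioning* is their way to certify that $r$ is large. The data are split at random into blocks small enough for an integer programming solver, and the robustness values of the blocks are summed. The sum never exceeds $r$, but it can be uninformative. On their SST (BERT) benchmark, for example, the average lower bound is 0 and the average upper bound exceeds 1100. Such a gap could come from a poor choice of blocks or from a limitation of all small blocks, besides any slack in the upper bound. We therefore ask:

> *If the solver can handle $s$ points at a time, what fraction of the robustness is the best partition guaranteed to certify?*

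Call this fraction $\Gamma(d,s)$, where $d$ is the number of features. A classical packing argument gives $\Gamma(d,s)\ge 1/(d+1)$ for $s\ge d+1$. It is not evident that larger blocks help, since $r$ and the size of the dataset may be arbitrarily large compared with $s$.

**Theorem 1.** *For every $\eta>0$ there is a constant $C$ such that, whenever $d\ge C$ and $s\ge Cd$,*
$$1-(d/s)^{(1-\eta)/d}\ \le\ \Gamma(d,s)\ \le\ 1-(d/s)^{(1+\eta)/d}.$$

The theorem comes with three further contributions. First, we construct explicit datasets on which every partition is poor (Theorem 2). Second, we prove an approximate Helly theorem: robustness $(1-\varepsilon)r$ is always witnessed by $r(d+1)\varepsilon^{-(d+1)}$ points, up to a logarithmic factor (Theorem 3). Third, we give an algorithm that returns such a witness together with an attack, the two agreeing within a factor $1-\varepsilon$ (Theorem 4).

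## 2 Related Work

Gupta et al. (2025) prove that the partition bound is sound, but give no guarantee on its quality. When every training label is opposite to the target label, robustness is the Tukey depth of the test point. Certificates with blocks of at most $d+1$ points then correspond to Tverberg partitions; see Har-Peled and Zhou (2021). Tverberg partitions with tolerance keep a point deep in every part (Soberón 2018; Lopez and Soberón 2026). These results fix the number of parts and let their size grow, whereas we bound the size.

By a theorem of Bollobás (1965), robustness exactly $r$ has a witness of at most $(d+1)\binom{r+d}{d+1}$ points. Montejano and Oliveros (2011) develop Helly theorems of this kind. Theorem 3 replaces the dependence $r^{d+1}$ by a nearly linear one, at the cost of a factor $1-\varepsilon$.

The closest quantitative work concerns a problem of Erdős, Hajnal, and Tuza (1991). Suppose any $k$ edges of a $D$-uniform hypergraph can be covered by $D$ vertices, where $D<k\le e^{D/2}$. Bucić, Korándi, and Sudakov (2021) place the largest possible cover number between $D^2/(4\log k)$ and $16D^2\log D/\log k$. This anticipates a loss of roughly $d/\log s$. It concerns a single subfamily of an abstract hypergraph, however, and leaves a logarithmic gap. We sum over disjoint blocks of halfspaces and obtain the sharp constant in the exponent. We know of no earlier determination of $\Gamma(d,s)$, even up to a constant factor.

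Several of our tools are borrowed. Counting bases by their numbers of violated constraints goes back to Clarkson (1993) and Gärtner and Welzl (2001). Our use of it is to compare the counts before and after deleting a set (Lemma 3). Lemma 5 is a form of the sampling-and-discarding bound of Campi and Garatti (2011). The one-dimensional law in Lemma 1 is the innovation law of the exponential autoregressive process of Gaver and Lewis (1980).

Sampling has also been used to approximate the number of violated constraints. Berman and Karpinski (2002) obtain ratio $O(d/\log d)$ for linear equations. Aronov and Har-Peled (2008) obtain ratio $1+\varepsilon$ for $m$ inequalities in time $m(\varepsilon^{-2}\log m)^{O(d)}$ for fixed $d$. Our algorithm has a worse dependence on $m$ in fixed dimension, but its only exponential factor is $\varepsilon^{-(d+1)}$.

## 3 Problem Setting

### Preliminaries

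A dataset $S$ is a finite indexed family of points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. Throughout, $D=d+1$. A *$p$-sample* of $S$ keeps each point independently with probability $p$. For a nonnegative vector $a$, we write $|a|$ for the sum of its entries. Vectors are compared coordinatewise.

### Threat Model

The attacker has a target $(x_*,y_*)$. An attack flips labels so that some linear classifier fits all the new labels and assigns $y_*$ to $x_*$. A small shift of the bias removes ties, so we say that $(w,b)$ fits $(x,y)$ when $y(w\cdot x+b)>0$.

Translate $x_*$ to the origin. A classifier that fits the target can be scaled to have $b=y_*$. It then fits point $i$ exactly when
$$z_i\cdot w>c_i,\qquad\text{where } z_i=y_ix_i,\quad c_i=-y_iy_*. \tag{1}$$

### Robustness

The robustness $r(S)$ is thus the least number of inequalities (1) violated by any $w\in\mathbb R^d$. A *conflict* is a set of points whose inequalities have no common solution. We use three basic facts:

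- $r(S)$ is the least size of a set meeting every conflict in $S$.
- Deleting a point lowers $r$ by 0 or 1.
- By Helly's theorem, every conflict contains one with at most $D$ points.

Let $\check r_s(S)$ be the maximum of $\sum_j r(W_j)$ over disjoint *blocks* $W_j\subseteq S$ with $|W_j|\le s$. Unused points can be added as singletons, so this is also the maximum over partitions. Define
$$\Gamma(d,s)=\inf \frac{\check r_s(S)}{r(S)},$$
where the infimum is over all datasets and targets in $\mathbb R^d$ with $r(S)\ge1$.

## 4 Certifying Robustness

We begin with the limitation. The idea is to find one random classifier that is cheap on the whole dataset, apart from expensive constraints that any single block is unlikely to catch it violating.

**Theorem 2.** *Let $n,q,h$ be positive integers, let $d=n+q$, and let $0<\varepsilon<1$ satisfy $(1-\varepsilon)n\ge16$. Then*
$$s\le \frac{q\,\varepsilon^{-n}}{4h(h+2)}\quad\Longrightarrow\quad \Gamma(d,s)\le(1-\varepsilon)(1+2/h).$$
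*The bound holds already for datasets in which every label is $-y_*$.*

The random classifier is built from the following vector. Put $\gamma=1-\varepsilon$.

**Lemma 1.** *If $\gamma n\ge16$, there is a random $X\in\mathbb R_{\ge0}^n$ such that $|X|\le\gamma(1+1/h)$ always, and $\Pr[X\le a]\le4h\varepsilon^n$ for every $a\in\mathbb R^n_{\ge0}$ with $|a|\le1$.*

*Proof.* Let $Y_1,\dots,Y_n$ be independent. Each is 0 with probability $\varepsilon$, and is otherwise exponential with mean 1. For $\alpha\ge0$,
$$\mathbb E\big[e^{Y_i/\varepsilon}\,\mathbf 1\{Y_i\le\alpha\}\big]=\varepsilon+\gamma\int_0^\alpha e^{\gamma y/\varepsilon}\,dy=\varepsilon e^{\gamma\alpha/\varepsilon}.$$
Markov's inequality therefore gives, for every $a'\in\mathbb R^n_{\ge0}$,
$$\Pr\big[Y\le a',\ |Y|\ge\gamma|a'|\big]\le e^{-\gamma|a'|/\varepsilon}\prod_i\varepsilon e^{\gamma a_i'/\varepsilon}=\varepsilon^n. \tag{2}$$

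The sum $|Y|$ has mean $\gamma n$ and variance at most $2\gamma n$. By Chebyshev's inequality, it lies in $[\gamma n/2,3\gamma n/2]$ with probability at least $1/2$. Cut this interval into $2h$ equal pieces. One piece $[A,A']$ has probability at least $1/(4h)$, and it satisfies $A'\le(1+1/h)A$.

Let $X$ be $\gamma Y/A$ conditioned on $|Y|\in[A,A']$. The bound on $|X|$ is immediate. The other bound follows from (2) with $a'=Aa/\gamma$, since $\gamma|a'|\le A$. ∎

*Proof of Theorem 2.* Any homogeneous system of inequalities $z_i\cdot v>0$ gives a dataset, with points $(-z_i,-1)$ and target $(0,+1)$. Its inequalities (1) read $z_i\cdot v>1$, so by scaling it has the same conflicts as the system. Repeated inequalities can be turned into distinct points by rescaling $z_i$. It thus suffices to describe a homogeneous system.

**Construction.** The variables are $(w,u)\in\mathbb R^n\times\mathbb R^q$. Write $\sigma=\sum_j u_j$ and $\Lambda=2nq$, and fix a positive integer $t$. Take one copy of each *soft* inequality
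$$w_i<\Lambda^k\sigma\qquad(i\in[n],\ 0\le k<t).$$
Take $t$ copies of each *hard* inequality. These are $\sigma>0$ and
$$u_j<2\sum_{i=1}^n\Lambda^{-a_i-1}w_i\qquad(j\in[q],\ a\in\mathbb Z_{\ge0}^n,\ |a|<t). \tag{3}$$

**The robustness is at least $t$.** Suppose $(w,u)$ violates fewer than $t$ inequalities. Then it satisfies all the hard ones. Let $a_i$ count the violated soft inequalities with index $i$, so that $|a|<t$. Since $\sigma>0$, these are the ones with $k<a_i$, and hence $w_i<\Lambda^{a_i}\sigma$. Now (3) gives $u_j<2n\sigma/\Lambda=\sigma/q$ for every $j$. Summing over $j$ gives a contradiction.

**Every partition is poor.** Let $K_i=\lceil tX_i\rceil$, with $X$ from Lemma 1. For a block $W$, let $f_W(K)$ count the soft inequalities $(i,k)$ in $W$ with $k<K_i$.

Choose an index $j$ for which $W$ contains at most $s/q$ inequalities (3). Call $K$ *good for $W$* if $K\not\le a$ for each of these inequalities $(j,a)$. Since $K\le a$ implies $X\le a/t$,
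$$\Pr[K\text{ is good for }W]\ge1-\frac sq\cdot4h\varepsilon^n\ge\frac{h+1}{h+2}.$$

For good $K$, let $u$ be the $j$th unit vector and let $w_i=\frac34\Lambda^{K_i}$. Then $\sigma=1$. Inequalities (3) with an index other than $j$ hold because their left side is 0. Those in $W$ with index $j$ hold because some $K_i\ge a_i+1$, which makes the right side at least $3/2$. The soft inequalities with $k\ge K_i$ also hold. Thus $r(W)\le f_W(K)$ for good $K$, and so
$$r(W)\le\frac{h+2}{h+1}\,\mathbb E f_W(K). \tag{4}$$

For disjoint blocks, $\sum_W f_W(K)\le|K|\le t\gamma(1+1/h)+n$. Hence $\check r_s\le t\gamma(1+2/h)+2n$. Divide by $r\ge t$ and let $t\to\infty$. ∎

### Small Witnesses via Bases

To match Theorem 2, we look for a random conflict that avoids any given set of $(1-\varepsilon)r$ points with probability at least $\varepsilon^D$. A perturbation first lets us count bases without assuming general position.

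**Lemma 2.** *Every dataset $S$ has a family of subsets $B$, called bases, and sets $V(B)\subseteq S\setminus B$, such that:*

1. *Each basis has at most $D$ points.*
2. *For each $R\subseteq S$, exactly one basis $B=\beta(R)$ satisfies $B\subseteq R\subseteq S\setminus V(B)$.*
3. *If $B$ is not a conflict, then neither is $S\setminus V(B)$. In particular, $|V(B)|\ge r(S)$ in this case.*

*Proof.* Choose $M,\theta>0$ so that every non-conflict has a solution of norm at most $M$, with slack at least $2\theta$ in each of its inequalities. For numbers $\theta_i\in(\theta,2\theta)$, define
$$P_i=\{(w,\xi)\in\mathbb R^{D}: z_i\cdot w+(\theta/M)\xi\ge c_i+\theta_i\}.$$
These halfspaces have a common point, since $\xi$ can be large. Let $\phi(R)$ be the point of least norm in $\bigcap_{i\in R}P_i$.

For a set $J$ whose halfspaces have linearly independent normals, let $\phi_J$ be the point of least norm in $\bigcap_{i\in J}\partial P_i$. It depends only on the $\theta_i$ with $i\in J$. We can therefore choose the $\theta_i$ generically so that
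$$\phi_J\notin\partial P_i\quad\text{for all such $J$ and all } i\notin J. \tag{5}$$

By the optimality conditions and Carathéodory's theorem for cones, $\phi(R)$ is a nonnegative combination of linearly independent normals from a set $J\subseteq R$ of tight constraints. Hence $|J|\le D$ and $\phi(R)=\phi_J=\phi(J)$. By (5), $J$ is the set of all constraints of $S$ that are tight at $\phi(R)$. Put $\beta(R)=J$, take the values of $\beta$ as the bases, and let $V(B)=\{i:\phi(B)\notin P_i\}$.

Clearly $\beta(R)\subseteq R\subseteq S\setminus V(\beta(R))$. If a basis $B$ satisfies the same inclusions, then $\phi(B)$ is feasible for $R\supseteq B$. So $\phi(R)=\phi(B)$, and comparing tight constraints gives $B=\beta(R)$.

Finally, if $B$ is not a conflict, then $\phi(B)=(w,\xi)$ has norm at most $M$. Every $i\notin V(B)$ then satisfies $z_i\cdot w\ge c_i+\theta_i-\theta>c_i$. ∎

Write $v(B)=|V(B)|$. Applying property 2 to a $p$-sample of $S\setminus T$ gives, for every $T\subseteq S$,
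$$\sum_{B:\,B\cap T=\emptyset}p^{|B|}(1-p)^{|V(B)\setminus T|}=1. \tag{6}$$
For an integer $t\ge1$, define
$$\omega_t(B)=\binom{t-1-v(B)+D-|B|}{D-|B|}\quad\text{if }v(B)<t,$$
and $\omega_t(B)=0$ otherwise. Let $\pi_t(B)=\omega_t(B)\big/\binom{t-1+D}{D}$.

**Lemma 3.** *The weights $\pi_t$ form a probability distribution. For every $T\subseteq S$ with $|T|<t$,*
$$\Pr_{B\sim\pi_t}[B\cap T=\emptyset]\ge(1-|T|/t)^D.$$

*Proof.* Put $p=1-\zeta$ in (6), divide by $(1-\zeta)^{D+1}$, and compare coefficients of $\zeta^j$:
$$\sum_{\substack{B\cap T=\emptyset\\ |V(B)\setminus T|\le j}}\binom{j-|V(B)\setminus T|+D-|B|}{D-|B|}=\binom{j+D}{D}.$$
The case $T=\emptyset$, $j=t-1$ shows that $\pi_t$ sums to 1.

In general, take $j=t-1-|T|$. Then $j-|V(B)\setminus T|\le t-1-v(B)$, so each summand is at most $\omega_t(B)$. The probability in question is therefore at least
$$\frac{\binom{t-1-|T|+D}{D}}{\binom{t-1+D}{D}}=\prod_{i=0}^{D-1}\Big(1-\frac{|T|}{t+i}\Big)\ge(1-|T|/t)^D.\qquad∎$$

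For $0<\varepsilon<1$, put $Q_t=tD\varepsilon^{-D}$ and $N_t=\lceil6t\varepsilon^{-D}\ln(eQ_t)\rceil$. Note that $DN_t\le7Q_t\ln(eQ_t)$.

**Lemma 4.** *Draw $N_t$ bases independently from $\pi_t$. With probability at least $1-e^{-3t}$, no set of at most $(1-\varepsilon)t$ points meets all of them.*

*Proof.* Write $N=N_t$, $\delta=\varepsilon^D$ and $\ell=\lfloor(1-\varepsilon)t\rfloor$. The case $\ell=0$ is trivial.

Otherwise, a set $T$ of at most $\ell$ points meeting all the draws may be assumed to lie in their union. It is then described by $\ell$ pairs (draw, position within the draw), with repetitions allowed. There are at most $(ND)^\ell$ descriptions.

Fix a description and condition on the draws it names. If the description is valid, this determines $T$. By Lemma 3, each remaining draw independently meets $T$ with probability at most $1-\delta$. So the failure probability is at most
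$$(ND)^\ell e^{-\delta(N-\ell)}\le(eND)^te^{-\delta N}.$$
With $F=eQ_t\ge e$, we have $eND\le7F\ln F\le F^3$ and $e^{-\delta N}\le F^{-6t}$. The failure probability is thus at most $F^{-3t}\le e^{-3t}$. ∎

**Theorem 3.** *For every $0<\varepsilon<1$, a dataset of robustness $r\ge1$ contains a subset $W$ with*
$$r(W)>(1-\varepsilon)r\qquad\text{and}\qquad|W|\le7Q_r\ln(eQ_r).$$

*Proof.* Every basis in the support of $\pi_r$ has $v(B)<r$, so it is a conflict by Lemma 2. Let $W$ be the union of a successful draw in Lemma 4 with $t=r$. ∎

### Small Blocks via Splitting and Pruning

The witness in Theorem 3 still grows with $r$. To remove this dependence, we first split the dataset at random into parts of bounded *robustness*, however many points they contain. Parts of robustness at most $2Dh^4$ retain a $1-4/h$ fraction of the total (Lemma 6). We then prune each part to a small witness.

This matches Theorem 2 when $s$ is large enough to absorb factors polynomial in $d$. For smaller $s$, we prune by a random coloring, which avoids those factors (Lemma 7). The Appendix proves both lemmas and derives Theorem 1.

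### Algorithm

Lemma 4 does not require $t\le r$. Each round of sampling can therefore be used to find either an attack or a witness.

> **Algorithm 1: CertifiedInterval$(S,\varepsilon)$**
>
> 1. Set $W\gets\emptyset$ and $m\gets|S|$.
> 2. For $t=1,\dots,m$:
>    - Draw $N_t$ bases independently from $\pi_t$.
>    - If some drawn $B$ is not a conflict, return $\hat r=t-1$, the set $W$, and a classifier fitting the target and $S\setminus V(B)$.
>    - Otherwise, replace $W$ by the union of the drawn bases.
> 3. Return $\hat r=m$, the set $W$, and the constant classifier $y_*$.

**Theorem 4.** *The returned classifier gives an attack with at most $\hat r$ flips, and $|W|\le7Q_{\hat r}\ln(eQ_{\hat r})$ if $\hat r\ge1$. With probability at least $0.9$,*
$$(1-\varepsilon)\hat r\le r(W)\le r(S)\le\hat r.$$
*Given the halfspaces $P_i$, the expected number of linear and convex quadratic programs solved is $\varepsilon^{-D}\operatorname{poly}(m,d,\ln(1/\varepsilon))$.*

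*Proof.* In step 2, the classifier exists by Lemma 2 and errs on at most $v(B)\le t-1$ points. If $\hat r\ge1$, then $W$ is the union of the conflicts drawn in round $\hat r$. The bounds now follow from Lemma 4, since $\sum_{t\ge1}e^{-3t}<0.1$.

To draw from $\pi_t$, take a $p$-sample $R$ with $p=D/(D+t-1)$, and compute $B=\beta(R)$ by one quadratic program. Reject $B$ if $v(B)\ge t$. Otherwise accept it with probability
$$\omega_t(B)\,p^{D-|B|}(1-p)^{t-1-v(B)}.$$
This is a binomial probability, so it is at most 1. One trial outputs $B$ with probability $\omega_t(B)p^D(1-p)^{t-1}$, which is proportional to $\pi_t(B)$. The total acceptance probability is $\Pr[\operatorname{Bin}(D+t-1,p)=D]$. This is at least $1/(D+t)$, because $D$ is the mode. ∎

For rational data, standard bounds on solutions of linear systems give $M$ and $\theta$ with polynomially many bits. Each of the at most $m2^m$ conditions (5) excludes one value of one $\theta_i$ once the others are fixed. Hence random $\theta_i$ with polynomially many bits satisfy (5) with high probability.

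## 5 Evaluation

We use these results to answer four research questions about partitioning. The answers are worst-case statements, and we report no experiments.

**RQ1: How large must the blocks be?** Fix $0<\gamma<1$. By Theorem 1, the least block size that always certifies a fraction $\gamma$ is $(1-\gamma)^{-(1+o(1))d}$. For fixed $a>0$, blocks of size $d^{1+a}$ certify a fraction $(a+o(1))\ln d/d$. This improves on the packing bound by an unbounded factor.

**RQ2: Is a random partition enough?** No. Take target $(0,+1)$, the two points $(\pm e_1,-1)$, and the points $(ie_2,-1)$ for $1\le i\le m-2$. The robustness is 1, and every conflict contains the first two points. A uniformly random partition into blocks of size at most $s$ keeps them together with probability at most $(s-1)/(m-1)$. Without pruning, therefore, no positive guarantee is independent of $m$.

**RQ3: Do overlapping blocks help?** Give the blocks weights $\lambda_W\ge0$, with total weight at most 1 on each point. Then $\sum_W\lambda_Wr(W)$ is still a lower bound on $r$. But also $\sum_W\lambda_Wf_W(K)\le|K|$, so (4) gives the same limitation. Theorem 1 thus holds unchanged for these certificates.

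**RQ4: Does the loss require exponentially large datasets?** An arbitrarily large constant loss already occurs at polynomial size. Let $\Gamma'$ be the infimum of $\check r_s/r$ over datasets with at most $m$ points. Partitioning twice gives $\Gamma(d,s)\ge\Gamma(d,m)\,\Gamma'$. For $s=\lfloor d^{1+a}\rfloor$ and $m=\lfloor d^{1+b}\rfloor$ with fixed $0<a<b$, Theorem 1 yields $\Gamma'\le a/b+o(1)$.

## 6 Conclusion and Future Work

We have determined the asymptotic trade-off between block size and certified robustness, and shown that random splitting followed by pruning attains it. Since the datasets in Theorem 2 use a single label, the trade-off is the same for Tukey depth. Two questions remain open: the exact rate at which $\Gamma(d,s)$ tends to 1 in a fixed dimension, and the worst loss on datasets of size polynomial in $d$.

## Appendix: Remaining Proofs

Put $g(a)=1-e^{-a}$. For $0<a<b$ we have
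$$\tfrac12\min(a,1)\le g(a)\le a,\qquad g(b)-g(a)\ge(b-a)e^{-b}. \tag{7}$$
In the next three lemmas, $r=r(S)\ge1$.

**Lemma 5.** *Let $R$ be a $p$-sample of $S$ with $0<p<1$. For $0<\mu\le1$ and $0<p'\le\mu p$, with the convention $0^0=1$,*
$$\mathbb E\,(1-\mu)^{r(R)}\le\Big(\frac p{p'}\Big)^D\Big(\frac{1-\mu p}{1-p'}\Big)^r.$$

*Proof.* Choose $T\subseteq R$ of size $r(R)$ such that $R\setminus T$ is not a conflict. The basis $B=\beta(R\setminus T)$ is not a conflict, so $v(B)\ge r$. Also $R\cap V(B)\subseteq T$. Therefore
$$(1-\mu)^{r(R)}\le\sum_{B:\,v(B)\ge r}\mathbf 1\{B\subseteq R\}\,(1-\mu)^{|R\cap V(B)|}.$$
The right side has expectation $\sum_{v(B)\ge r}p^{|B|}(1-\mu p)^{v(B)}$. Each term is at most the claimed bound times $p'^{\,|B|}(1-p')^{v(B)}$. These last quantities sum to at most 1 by (6). ∎

**Lemma 6 (splitting).** *For every integer $h\ge2$, there are disjoint $S_1,\dots,S_k\subseteq S$ with $r(S_j)\le2Dh^4$ and $\sum_j r(S_j)\ge(1-4/h)r$.*

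*Proof.* Put $U=2Dh^4$. If $r\le U$, take $S$ itself. Otherwise let $k=\lfloor r/(Dh^3)\rfloor\ge2$ and $\rho=r/k\in[Dh^3,2Dh^3]$. Assign each point independently to a uniformly random one of $k$ parts. Each part $R$ is a $p$-sample with $p=1/k$.

Lemma 5 with $\mu=1/h$ and $p'=\mu^2p$ gives
$$\mathbb E\,(1-\mu)^{r(R)}\le h^{2D}e^{-(\mu-\mu^2)\rho}\le e^{-(\mu-2\mu^2)\rho},$$
because $2D\ln h\le Dh\le\mu^2\rho$. By Jensen's inequality and $-\ln(1-\mu)\le\mu/(1-\mu)$, we get $\mathbb E\,r(R)\ge(1-3\mu)\rho$.

Let $Z$ count the points of $R$ in a fixed optimal flip set of $S$. Then $r(R)\le Z$ and $Z\sim\operatorname{Bin}(r,p)$. Since $(Z-U)_+\le Z^2/(4U)$ and $U\ge h\rho$,
$$\mathbb E\,(r(R)-U)_+\le\frac{\rho^2+\rho}{4U}\le\mu\rho.$$
Hence some assignment has $\sum_j\min\{r(S_j),U\}\ge(1-4\mu)r$. From each part of robustness above $U$, delete points until its robustness equals $U$. ∎

**Lemma 7 (pruning by colors).** *Let $0<\eta\le1$ and $\lambda>0$. Put $\ell=\lfloor\lambda r/D\rfloor$ and $\delta=e^{-(1+\eta)\lambda}$. Let $N=1$ if $\ell=0$, and otherwise let $N=\lceil2\ell\delta^{-1}\ln(3\ell^2/\delta)\rceil$. If $N<e^{\eta^2D/4}$, then some $W\subseteq S$ has $|W|\le ND$ and $r(W)>\lambda r/D$.*

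*Proof.* If $\ell=0$, take one conflict of size at most $D$. Otherwise put $p=g((1+\eta)D/r)$, so that $1-p\ge(1-p)^\ell\ge\delta$.

Apply Lemma 5 with $\mu=1$ and $p'=g(D/r)$. Concavity of $g$ gives $p/p'\le1+\eta$. So a $p$-sample fails to be a conflict with probability at most
$$\big((1+\eta)e^{-\eta}\big)^D\le e^{-\eta^2D/4}. \tag{8}$$
The same bound holds at any larger sampling rate.

Take $\kappa=\lceil2\ell^2/\delta\rceil\le3\ell^2/\delta$ colors, and call a set of $\lceil p\kappa\rceil$ colors a *palette*. A uniformly random palette avoids $\ell$ given colors with probability at least
$$(1-p-\ell/\kappa)^\ell\ge(1-p)^\ell\Big(1-\frac1{2\ell}\Big)^\ell\ge\delta/2.$$
Since $\kappa^\ell(1-\delta/2)^N<1$, we can fix $N$ palettes such that every set of at most $\ell$ colors is avoided by one of them.

Now color the points of $S$ independently and uniformly. The points colored from a given palette form a sample of rate at least $p$. By (8) and a union bound, some coloring makes all $N$ of these sets conflicts. Choose a conflict of size at most $D$ inside each, and let $W$ be their union.

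Any set of at most $\ell$ points uses at most $\ell$ colors, so it misses one of the chosen conflicts. Thus $r(W)\ge\ell+1>\lambda r/D$. ∎

*Proof of Theorem 1.* Put $L=\ln(s/d)$ and $\tau=L/d$, and fix $0<\eta<1/5$. After rescaling $\eta$, it suffices to prove
$$g((1-4\eta)\tau)\le\Gamma(d,s)\le g((1+2\eta)\tau).$$
Throughout, $d$ and $L$ are assumed large in terms of $\eta$ alone.

**Upper bound.** Take
$$q=\lceil\eta d/4\rceil,\qquad n=d-q,\qquad\varepsilon=e^{-(1+\eta)\tau},\qquad h=\lceil4e^{2\tau}/\eta\rceil.$$
Then $n\ge(1-\eta/3)d$, and (7) gives $(1-\varepsilon)n\ge\min(L,d)/4\ge16$. Also $4h(h+2)\le300e^{4\tau}/\eta^2$, so
$$\frac{q\,\varepsilon^{-n}}{4h(h+2)}\ge\frac{\eta^3d}{1200}\,e^{(1+\eta/2-4/d)L}\ge de^L=s.$$
Theorem 2 and (7) now give
$$\Gamma(d,s)\le g((1+\eta)\tau)+\eta\tau e^{-2\tau}\le g((1+2\eta)\tau).$$

**Lower bound for $L\ge\sqrt d$.** Apply Lemma 6 with $h=\lceil4e^\tau/\eta\rceil$, and discard parts of robustness 0. Apply Theorem 3 to each remaining part with $\varepsilon=e^{-(1-\eta)\tau}$. For each part, the parameter $Q$ of that theorem satisfies
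$$Q\le2D^2h^4\varepsilon^{-D}\le2D^2(5/\eta)^4e^{(1-\eta+5/d)L}\le e^{(1-\eta/2)L}.$$
The resulting blocks are disjoint and have size at most $7Q\ln(eQ)\le e^L\le s$. By (7),
$$\Gamma(d,s)\ge(1-4/h)(1-\varepsilon)\ge g((1-\eta)\tau)-\eta\tau e^{-\tau}\ge g((1-2\eta)\tau).$$

**Lower bound for $L<\sqrt d$.** Apply Lemma 6 with $h=\lceil4/\eta\rceil$. Then apply Lemma 7 with $\lambda=(1-2\eta)L$ to each part of positive robustness. In every part, $\ell\le2h^4L$ and $1/\delta\le e^{(1-\eta)L}$. Hence
$$N=O_\eta\big(L^2e^{(1-\eta)L}\big)\le e^L/2<e^{\eta^2D/4}.$$
So Lemma 7 applies, and the blocks have size at most $ND\le de^L=s$. Therefore
$$\Gamma(d,s)\ge(1-\eta)(1-2\eta)\frac LD\ge(1-4\eta)\tau\ge g((1-4\eta)\tau).\qquad∎$$
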